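# When Safety Makes Learning Easier: The Optimal Regret of the Safe Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an unknown Linear Quadratic Regulator costs regret of order $\sqrt T$, and work on safe learning has aimed to match this rate under constraints. We show that a hard safety constraint can lower the optimal regret by a polynomial factor. We consider systems of any dimension with Gaussian noise, a convex constraint on the expected position, and the baseline of all safe controllers. Up to logarithmic factors, and uniformly over the safe set, the local minimax regret is
$$\sqrt{T\Delta}+\min\{\sqrt T,\;1/\kappa\}.$$
Here $\Delta$ is the per-step cost of the constraint when the dynamics are known, and $\kappa$ is the excitation produced by the optimal safe controller. One algorithm attains this rate without knowing either quantity. For single-input systems $\kappa\asymp\Delta$. As the safe set grows, the optimal regret therefore falls from $\sqrt T$ to $T^{1/3}$ and then returns to $\sqrt T$. No safe set permits a smaller exponent. With several inputs, a limit on one scalar output can break the $\sqrt T$ barrier if and only if a Kalman-type rank condition holds.

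## 1 Introduction

### 1.1 Background and Motivation

In the Linear Quadratic Regulator (LQR), a learner must pay for information. The optimal controller is linear, $u=Kx$, so its data reveal the closed-loop matrix $A+BK$ and nothing more. Learning $A$ and $B$ separately requires suboptimal controls, which forces regret of order $\sqrt T$ [Pol86, SF20].

Safety adds a second expense, because an uncertain learner must keep a margin from the boundary of the safe set. Schiffer and Janson [SJ24] found an effect in the opposite direction. A controller that respects a boundary is nonlinear, and nonlinear feedback does separate $A$ from $B$. They called this *free exploration*, and used it to recover the unconstrained rate $\tilde O(\sqrt T)$ in one dimension.

This paper determines how much free exploration is worth. It can repay much more than the cost of the margin, so that the safe problem is strictly easier to learn than the unconstrained one.

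### 1.2 Setting and Motivation

We use the expected-position constraints of [SJ24] in arbitrary dimension, and we compare with the best of all safe controllers. Our constants do not depend on the safe set.

This uniformity matters because many systems reach their safety limits only rarely. An analysis that treats the frequency of such events as a constant cannot see how it trades off against the horizon. Rare contact also arises from the model itself. Under Gaussian noise, a realized position can be kept in $[-d',d']$ for $T$ steps only if $d'$ is at least of order $\sqrt{\log T}$. Once $d'$ exceeds the feasibility threshold by a constant factor, the corresponding limit on the expected position is also at least of order $\sqrt{\log T}$. It is then reached in a polynomially small fraction of the steps.

### 1.3 Our Contribution

We prove upper and lower bounds that match, up to logarithms, at each system and each convex safe set. The table compares them with earlier guarantees. The first and fourth rows concern different constraint models, which also allow input constraints.

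| | Regret | Baseline | Setting |
|---|---|---|---|
| [LDSL21] | $\tilde O(T^{2/3})$ | linear | bounded noise |
| [SJ24] | $\tilde O(\sqrt T)$ for large noise, else $\tilde O(T^{2/3})$ | regular one-parameter classes | scalar |
| [SJ25] | $\tilde O(\sqrt T)$ | truncated linear | scalar, limits of constant size |
| [HJA26] | $\tilde O(\sqrt T)$ | linear | chance constraints |
| Theorems 1, 2 | $\tilde\Theta(\sqrt{T\Delta}+\min\{\sqrt T,1/\kappa\})$ | all safe controllers | any dimension |
| Theorem 3 | every exponent in $[1/3,1/2]$ | all safe controllers | one input |
| Theorem 4 | $\tilde O(T^{2/5})$ at a suitable limit | all safe controllers | one constrained output, rank condition |

The rate is always $\tilde O(\sqrt T)$. For Gaussian noise and expected regret, this also answers the questions of [SJ24] about higher dimensions and about the unrestricted baseline.

### 1.4 Related Work

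The closest works are [SJ24] and its sequel [SJ25]. We take from them the constraint model, the idea of free exploration, and the plan of correcting a certainty equivalent controller for safety. Other guarantees for constrained LQR learning appear in [DTMR19, LDSL21, HJA26]. None of these gives regret below $\sqrt T$. Saligrama [Sal26] proves lower bounds for safe control by a change of measure, using the principle that a learner must stay safe for every model it cannot yet exclude. One half of our lower bound uses the same principle.

Without constraints, $\tilde O(\sqrt T)$ regret is due to [AS11], and the quadratic cost of certainty equivalence to [MTR19]. The other half of our lower bound adapts the indistinguishable perturbations of [SF20] to a nonlinear optimal controller. Polylogarithmic regret is known under partial knowledge of the dynamics, degenerate costs, or an excitation assumption [CCK20, Liu26, VZL26, WLZM25]. In those problems the set of permitted controls does not depend on the unknown dynamics. A transition like that of the term $\min\{\sqrt T,1/\kappa\}$ occurs in pricing with offline data [BSX22].

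We also borrow three techniques: probing only when information is lacking [LW86], scaling an action toward a safe one [HTA24], and the monotonicity method for forward–backward systems [HP95].

## 2 Preliminaries

### 2.1 Problem Dynamics

The position $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{iid}}\sim N(0,I).$$
The matrix $\theta=[A\;B]$ is unknown. Write $z_t=(x_t,u_t)$, and let $y_t=\theta z_t$ be the expected next position. For known $Q,R\succ0$, the stage cost is $q(z)=|x|_Q^2+|u|_R^2$, where $|x|_Q^2=x^\top Qx$. The total cost is $\sum_{t<T}q(z_t)+|x_T|_Q^2$. Controllers may be randomized and may use the whole history.

### 2.2 Constraints

A known matrix $H\in\mathbb R^{k\times n}$ selects the constrained outputs. A trajectory is *safe for $\theta$* if $H\theta z_t\in D$ for every $t<T$.

**Assumption 1.** The known set $D\subseteq\mathbb R^k$ is closed, convex, and contains the unit ball.

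The radius is a normalization of $H$. The set may be unbounded and may depend on $T$.

### 2.3 Initial Uncertainty Assumptions

**Assumption 2.** The dynamics lie in a known compact set $\Theta$. For each $\theta\in\Theta$, the matrix $A$ is invertible, $HB$ has rank $k$, and there is a gain $K_0$ such that $F_0=A+BK_0$ has spectral radius below one and $HF_0=0$.

The condition on $K_0$ says that the constrained outputs can be reset in one step without losing stability. It holds whenever $B$ has rank $n$, including the scalar model of [SJ24]. It also covers underactuated minimum-phase systems of relative degree one.

**Assumption 3.** The learner is given a gain $K^{\rm init}$ with $\|K^{\rm init}\|\le C_0$ and $\|(A+BK^{\rm init})^j\|\le C_0\rho_0^j$ for all $j$, where $\rho_0<1$. Under $u_t=K^{\rm init}x_t$, with probability at least $1-T^{-2}$, we have $Hy_t\in\frac12D$ for all $t<T$.

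This is the counterpart of the initial controller of [SJ24]. If $D$ contains the ball of radius $r$ about the origin, the last condition holds when $\|H(A+BK^{\rm init})\|\le cr/\sqrt{\log T}$. For $r\asymp\sqrt{\log T}$, a prior estimate of constant accuracy suffices.

### 2.4 Problem Statement

Let $\mathrm{OPT}_T(\theta,D)$ be the infimum of the expected total cost over all controllers that know $\theta$ and are safe almost surely. The regret of a learner is
$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta[\text{total cost}]-\mathrm{OPT}_T(\theta,D).$$
We take an expectation because even the optimal controller's realized cost fluctuates by order $\sqrt T$.

Let $\mathcal B(\theta)=\{\theta':\|\theta'-\theta\|\le T^{-1/4}\}$. The *local minimax regret* is
$$\mathrm{Reg}_T^*(\theta,D)=\inf\ \sup_{\theta'\in\mathcal B(\theta)}\mathrm{Reg}_T(\theta').$$
The infimum is over learners that, under each $\theta'\in\mathcal B(\theta)$, are safe for $\theta'$ with probability at least $1-1/T$. They may know the center $\theta$.

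**Problem 1.** Determine $\mathrm{Reg}_T^*(\theta,D)$, and attain it with a learner that does not know the center.

### 2.5 Notation

Throughout, $L=\log T$. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on $\Theta,H,Q,R,C_0,\rho_0$, and **never on $D$ or $T$**. The same applies to $\asymp$, to the threshold in "large $T$", and to $\tilde O$ and $\tilde\Theta$, which also hide powers of $L$.

We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for random vectors, $\|f\|_\mu$ for the $L^2(\mu)$ norm, $\mu(f)$ for $\int f\,d\mu$, and $M^+$ for the pseudoinverse of $M$.

## 3 Theoretical Results

### 3.1 The Price of the Constraint and Free Exploration

Let $K$ and $P$ be the optimal gain and Riccati matrix of the unconstrained problem, whose average cost is $\operatorname{tr}P$. Put
$$F=A+BK,\qquad S=R+B^\top PB,\qquad \Sigma=\textstyle\sum_{j\ge1}F^j(F^j)^\top.$$
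The stationary expected position of the unconstrained regulator is $y^0\sim N(0,\Sigma)$.

Appendix A constructs the optimal stationary safe controller $\pi=\pi_\theta$. Its expected total cost is within a constant of $\mathrm{OPT}_T$. Let $J$ be its average cost, $\mu$ its stationary law, and $z(x)=(x,\pi(x))$. Define
$$\Delta=J-\operatorname{tr}P,\qquad \Gamma=\mu(zz^\top),\qquad \kappa=\text{the smallest eigenvalue of }\Gamma.$$
Thus $\Delta$ is the price of the constraint. The number $\kappa$ measures free exploration, and it vanishes if $\pi$ is linear. With $1/0=\infty$, set
$$\Phi_T(\theta,D)=\sqrt{T\Delta}+\min\{\sqrt T,1/\kappa\}.$$

### 3.2 Theorems

Assumptions 1 and 2 are in force from now on, and $T$ is large.

**Theorem 1.** *Under Assumption 3, Algorithm 1 is safe with probability at least $1-2T^{-2}$, and $\mathrm{Reg}_T(\theta)\le\tilde O(\Phi_T(\theta,D))$.*

**Theorem 2.** *For every $\theta\in\Theta$ and every $D$,*
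$$c\,\Phi_T(\theta,D)/\log^2T\ \le\ \mathrm{Reg}_T^*(\theta,D)\ \le\ \tilde O(\Phi_T(\theta,D)).$$

Although $\pi$ has no closed form, the order of $\Delta$ is given by a Gaussian integral. The next theorem also shows that the price of the constraint and the nonlinearity it creates have the same size.

**Theorem 3.** *In every dimension,*
$$\Delta\ \asymp\ \mathbb E\operatorname{dist}(Hy^0,D)^2\ \asymp\ \min_{\Lambda\in\mathbb R^{m\times n}}\|\pi(x)-\Lambda x\|_\mu^2 .$$
*Moreover $\Delta\le C$ and $\kappa\le C\Delta$, so $cT^{1/3}\le\Phi_T\le C\sqrt T$. If $m=1$, then $\kappa\asymp\Delta$, and hence*
$$\mathrm{Reg}_T^*(\theta,D)=\tilde\Theta\Big(\min\Big\{\sqrt T,\ \sqrt{T\Delta}+\frac1\Delta\Big\}\Big).$$

For example, let $m=k=1$ and $\varsigma^2=H\Sigma H^\top$. Take $D=[-d,d]$ with $d^2=2\gamma\varsigma^2\log T$ for a fixed $\gamma>0$. Then $\Delta=\tilde\Theta(T^{-\gamma})$, and the optimal regret is as follows.

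| Size of the safe set | Optimal regret | Dominant expense |
|---|---|---|
| $0<\gamma\le1/3$ | $\tilde\Theta(T^{(1-\gamma)/2})$ | the safety margin |
| $1/3\le\gamma\le1/2$ | $\tilde\Theta(T^{\gamma})$ | estimation error |
| $\gamma\ge1/2$, or no constraint | $\tilde\Theta(T^{1/2})$ | paid exploration |

At $\gamma=1/3$ the regret is $\tilde\Theta(T^{1/3})$, already in the scalar model of [SJ24]. One can also fix the safe set and vary the horizon. Up to logarithms, the regret grows like $\sqrt T$ until $T=\Delta^{-2}$, stays flat until $T=\Delta^{-3}$, and then grows like $\sqrt{T\Delta}$.

For several inputs, the extension sketched in [SJ24] uses boundary contact in all $m$ directions. One direction can be enough, because the optimal controller begins to steer several steps before contact.

**Theorem 4.** *Fix $\theta\in\Theta$, let $k=1$ and $D=[-d,d]$, and let $\mathcal K$ be the matrix with rows $HB,HFB,\dots,HF^{n-1}B$.*

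1. *If $\operatorname{rank}\mathcal K<m$, then $\kappa=0$ and $\mathrm{Reg}_T^*=\tilde\Theta(\sqrt T)$ for every $d\ge1$.*
2. *If $\operatorname{rank}\mathcal K=m$, then $\kappa\ge\Delta^2$ for all $d\ge d_0(\theta)$. In particular, $\mathrm{Reg}_T^*=\tilde O(T^{2/5})$ when $d^2=\frac25\varsigma^2\log T$ and $T\ge T_1(\theta)$.*

## 4 Proof Sketches of Main Results

The complete proofs are in the appendices.

### 4.1 Proof Sketch of Theorem 1

Appendix A fixes a compact neighborhood $\Theta^+$ of $\Theta$ and a choice of $K_0(\theta)$ on it. Define
$$V_t=I+\sum_{s<t}z_sz_s^\top,\qquad \hat\theta_t=\Big(\sum_{s<t}x_{s+1}z_s^\top\Big)V_t^{-1},$$
and let $\ell_t$ be the smallest eigenvalue of $V_t$.

**Algorithm 1.** Let $T_0=\lceil T^{1/4}\rceil$, and draw $\phi_t\sim N(0,I_m)$ independently.

1. For $t<T_0$, set $\sigma_t=L^{-5}$ and play $u_t=K^{\rm init}x_t+\sigma_t\phi_t$.
2. For $t\ge T_0$, if $|x_t|>L$, or $\hat\theta_t\notin\Theta^+$, or $\ell_t<T^{1/5}$, then *abort*: use $\sigma_s=0$ and $u_s=K^{\rm init}x_s$ for all $s\ge t$.
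3. Otherwise set
$$\hat z_t=(x_t,\pi_{\hat\theta_t}(x_t)),\qquad \sigma_t=L^{-5}\mathbf 1\{\ell_t<\sqrt t\},\qquad \alpha_t=L^2\big(|\hat z_t|_{V_t^{-1}}+\sigma_t\big),$$
and play
$$u_t=(1-\alpha_t)\pi_{\hat\theta_t}(x_t)+\alpha_tK_0(\hat\theta_t)x_t+\sigma_t\phi_t.$$

**Regret decomposition.** Run $\pi$ on the learner's noise. The regret splits into the squared distance between the two trajectories and the learner's slack weighted by the Lagrange multiplier $\lambda$ of the constraint.

**Regret from enforcing safety.** The multiplier satisfies $\|\lambda\|_\mu^2\asymp\Delta$. Outside the probing steps, the squared margins sum to $\tilde O(1)$. Cauchy–Schwarz then gives $\tilde O(\sqrt{T\Delta})$.

**Regret from estimation and probing.** Both are controlled by $\sum_t1/\ell_t$. Probing keeps $\ell_t$ at roughly $\sqrt t$ or more, while free exploration supplies roughly $t\kappa$. The sum is therefore $\tilde O(\min\{\sqrt T,1/\kappa\})$.

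### 4.2 Proof Sketch of Theorem 2

A learner with small regret stays near the optimal trajectory, so it gains little more information than $\pi$ does. It cannot detect a change of size $(T\Delta)^{-1/2}$ in the effect of $u-Kx$. Staying safe against all such changes costs about $\sqrt{T\Delta}$.

Nor can it detect a change of size $\epsilon\approx(T\kappa+\sqrt T)^{-1/2}$ along the weakest eigenvector of $\Gamma$. Such a change moves the optimal controller by about $\epsilon$, which costs about $T\epsilon^2$.

## 5 Discussion

A constraint supplies information in proportion to its price, but charges for caution in proportion to the square root of that price. Balancing $1/\Delta$ against $\sqrt{T\Delta}$ gives the exponent $1/3$.

Our results assume Gaussian noise and outputs that can be reset in one step. They do not cover input constraints. We have not optimized the logarithmic factors. Algorithm 1 also requires the solution of a convex dynamic program, whose computational cost we do not study. Finally, Theorems 3 and 4 place the best exponent for one constrained output and several inputs in $[1/3,2/5]$, under the rank condition. We leave its exact value open.

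## A The Optimal Safe Controller

Assumption 2 is an open condition. If $K_0$ works for $\theta$, then $K_0-(HB')^+H(A'+B'K_0)$ works for nearby $\theta'$. A finite cover gives a compact neighborhood $\Theta^+$ of $\Theta$ satisfying Assumption 2, and a Borel choice of $K_0(\theta)$ on it with $\|K_0\|\le C$ and $\|F_0^j\|\le C\rho^j$. Appendices A and B apply to every $\theta\in\Theta^+$.

Let $P_0$ solve $P_0=Q+K_0^\top RK_0+F_0^\top P_0F_0$. We use the standard identities
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0,\qquad q(z)+|\theta z|_P^2-|x|_P^2=|u-Kx|_S^2.\tag{1}$$
Since $Q\preceq P\preceq P_0$, we have $\|F^j\|\le C\rho^j$. Since $A=(I+BR^{-1}B^\top P)F$, we have $\|F^{-1}\|\le C$.

### A.1 Optimality Conditions

**Lemma 1.** *There are $J\in[0,C]$ and $h\ge0$ such that, with $G(y)=\mathbb Eh(y+w)$,*
$$h(x)+J=\min_{u:\,H(Ax+Bu)\in D}\{q(x,u)+G(Ax+Bu)\}.\tag{2}$$
*The functions $h-|x|_Q^2$ and $|x|_{P_0}^2-h$ are convex, and $h(\bar x)=0$ for some $|\bar x|\le C$.*

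*Let $\pi(x)$ be the minimizer in (2). Put $y(x)=Ax+B\pi(x)$, $\xi=\frac12\nabla h$, and $\bar\xi(y)=\mathbb E\xi(y+w)$. There are functions $p,\lambda$ of $x$ with*
$$R\pi+B^\top p=0,\qquad \xi=Qx+A^\top p,\qquad p=\bar\xi(y)+H^\top\lambda,\tag{3}$$
$$\lambda(x)^\top(Hy(x)-s)\ge0\quad\text{for all }s\in D.\tag{4}$$
*All of $\xi,p,\pi,y,\lambda$ are $C$-Lipschitz and bounded by $C(1+|x|)$. Every $y_\circ$ with $Hy_\circ\in D$ equals $y(x_\circ)$ for some $|x_\circ|\le C(1+|y_\circ|)$.*

*Proof.* Let $\mathcal H$ be the class of nonnegative functions with the two convexity properties. For $\beta<1$, let $\mathcal T_\beta f$ be the right side of (2) with $G$ replaced by $\beta\mathbb Ef(\cdot+w)$.

This operator preserves $\mathcal H$. The first convexity property is preserved by partial minimization. For the second, if $u$ is optimal at $x$, then $u\pm K_0e$ is feasible at $x\pm e$. Therefore
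$$\mathcal T_\beta f(x+e)+\mathcal T_\beta f(x-e)-2\mathcal T_\beta f(x)\le2|e|_{P_0}^2.$$

The iterates of $|x|_Q^2$ increase. The feasible control $K_0x$ bounds them by $|x|_{P_0}^2+\operatorname{tr}P_0/(1-\beta)$. They converge to a fixed point $f_\beta\in\mathcal H$. Here limits pass through the operator because the functions are convex with a common quadratic bound, and $R\succ0$ keeps the minimizers bounded.

Let $m_\beta=f_\beta(\bar x_\beta)$ be the minimum of $f_\beta$. The fixed-point equation gives
$$|\bar x_\beta|_Q^2\le(1-\beta)m_\beta\le\operatorname{tr}P_0.$$
Also $0\le f_\beta-m_\beta\le|x-\bar x_\beta|_{P_0}^2$. Along a sequence $\beta\uparrow1$, the triple $(f_\beta-m_\beta,(1-\beta)m_\beta,\bar x_\beta)$ therefore converges, locally uniformly, to a triple $(h,J,\bar x)$ satisfying (2).

The two convexity properties make $\xi$ Lipschitz and strongly monotone. Because $HB$ is onto, the normal cone of the feasible set in (2) is $(HB)^\top$ times the normal cone of $D$. This gives $\lambda$ satisfying (4) and, with $p$ defined by the third equation of (3), the first equation. For any feasible $z'=(x',u')$, convexity and (4) give
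$$q(z')+G(\theta z')\ge h(x)+J+2(Qx+A^\top p)^\top(x'-x).$$
So $2(Qx+A^\top p)$ is a subgradient of $h$, which is the second equation.

Since $\xi(\bar x)=0$, the bounds hold for $\xi$. They pass in turn to $p=(A^\top)^{-1}(\xi-Qx)$, $\pi$, $y$, and $\lambda$.

Finally, given $y_\circ$, set $u_\circ=-R^{-1}B^\top\bar\xi(y_\circ)$ and $x_\circ=A^{-1}(y_\circ-Bu_\circ)$. At $x_\circ$, the control $u_\circ$ is the unconstrained minimizer in (2) and is feasible. ∎

By (4), $\lambda(x)=0$ whenever $|Hy(x)|<1$.

### A.2 Stability

Let $\mathcal Pf(x)=\mathbb Ef(y(x)+w)$. A star denotes the trajectory of $\pi$ started at $0$, so that $\lambda_t^*=\lambda(x_t^*)$, and so on.

**Lemma 2.**

(a) *If $x_{t+1}=y(x_t)+r_t$, then $|x_t|\le C(1+\rho^t|x_0|+\sum_{j<t}\rho^{t-j}|r_j|)$.*

(b) *Two trajectories of $\pi$ with common noise satisfy $\|x_t-x_t'\|_2\le C\rho^t|x_0-x_0'|$. If $x_0=0$ and $x_{t+1}=y(x_t)+r_t+w_t$, with $r_t$ determined before $w_t$, then*
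$$\|x_t-x_t^*\|_2\le C\textstyle\sum_{j<t}\rho^{t-j}\|r_j\|_2.$$

(c) *There is a stationary law $\mu$, with $\mu(|x|>s)\le Ce^{-cs^2}$ and $\mu(xx^\top)\succeq I$. Its density satisfies*
$$\varrho(x)\ge ce^{-|x|^2/2-C|x|},\qquad|\nabla\log\varrho(x)|\le|x|+C.$$

(d) *If $f$ is measurable and $|f|\le1+|x|^2$, then $|\mathcal P^jf(x)-\mu(f)|\le C\rho^j(1+|x|^3)$. The sum $X_t=\sum_{s<t}(f(x_s^*)-\mu(f))$ satisfies $|\mathbb EX_t|\le C$ and $\mathbb EX_t^2\le Ct$.*

*Proof.* (a) We have $h(x)\asymp|x-\bar x|^2$, and $\sqrt h$ is $C$-Lipschitz. By Jensen's inequality and (2),
$$h(y(x))\le h(x)+J-|x|_Q^2\le\rho^2h(x)+C.$$
Thus $\sqrt{h(x_{t+1})}\le\rho\sqrt{h(x_t)}+C+C|r_t|$, which we iterate.

(b) Let $\delta$ denote the difference between values at $x$ and $x'$. Put $W(x,x')=\langle\delta\xi,\delta x\rangle\asymp|\delta x|^2$. By (3),
$$W(x,x')=|\delta x|_Q^2+|\delta\pi|_R^2+\langle\delta\lambda,H\delta y\rangle+\mathbb EW(y(x)+w,y(x')+w).\tag{5}$$
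The multiplier term is nonnegative by (4), so $\mathbb EW$ contracts by a fixed factor at each step. For the second claim, compare the processes in which the perturbations stop just before and just after $r_j$. They differ by $r_j$ at time $j+1$. Apply the first claim and sum over $j$.

(c) By (b), a power of the kernel is a contraction in the 2-Wasserstein metric, which gives $\mu$. The tail bound follows from (a). The law $\mu$ is that of $Y+w$, with $Y$ independent of $w$ and $\|Y\|_2\le C$. Hence $\mu(xx^\top)\succeq I$, and Jensen's inequality gives $\varrho(x)\ge(2\pi)^{-n/2}e^{-\mathbb E|x-Y|^2/2}$.

For the score bound (compare [PW16]), use $\nabla\log\varrho(x)=\mathbb E[Y-x\mid Y+w=x]$. Jensen's inequality gives
$$e^{|\nabla\log\varrho(x)|^2/2}\le\mathbb E\big[e^{|Y-x|^2/2}\mid Y+w=x\big]=\frac{(2\pi)^{-n/2}}{\varrho(x)}\le e^{\mathbb E|x-Y|^2/2}.$$

(d) Since $\nabla_y\mathbb Ef(y+w)=\mathbb E[wf(y+w)]$, we have
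$$|\mathcal Pf(x)-\mathcal Pf(x')|\le C(1+|x|^2+|x'|^2)|x-x'|.$$
Couple with a stationary trajectory and use (a), (b), and Cauchy–Schwarz to get the first claim. It implies that the term of $X_t$ at time $s$ has mean $O(\rho^s)$, and that the product of two terms at lag $j$ has mean $O(\rho^j)$. ∎

### A.3 Dependence on the Dynamics

**Lemma 3.** *For $\theta,\theta'\in\Theta^+$,*
$$|\pi_\theta(x)-\pi_{\theta'}(x)|+|\lambda_\theta(x)-\lambda_{\theta'}(x)|\le C\|\theta-\theta'\|(1+|x|).$$

*Proof.* Run each controller in its own system, from $x$ and with common noise. Primes refer to $\theta'$, and $\delta$ denotes differences between the two runs. Put
$$e=\|\theta-\theta'\|(1+|x|),\qquad a_t=\|\delta z_t\|_2,\qquad b_t=\|\delta\xi_t\|_2.$$
All variables in either run have $L^2$ norm at most $C(1+|x|)$. So the primed run satisfies $y'=\theta z'$ and the first two equations of (3) for $\theta$, up to errors of $L^2$ norm $Ce$. Since $A$ is invertible, $\|\delta p_t\|_2\le C(a_t+b_t+e)$.

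From (3) and $HF_0=0$,
$$\xi_t=Qx_t+K_0^\top Ru_t+F_0^\top\mathbb E_t\xi_{t+1},$$
where $\mathbb E_t$ conditions on the past. The primed run satisfies the same equation up to $Ce$. Iterating the difference gives
$$b_t\le Ce+C\textstyle\sum_{j\ge0}\rho^ja_{t+j}.\tag{6}$$

Let $W_t=\mathbb E\langle\delta\xi_t,\delta x_t\rangle$. Both runs use the same set $D$, so $\langle\delta\lambda_t,H\delta y_t\rangle\ge0$. The computation in (5) now gives
$$ca_t^2\le W_t-W_{t+1}+Ce(a_t+b_t+e).\tag{7}$$

For $\beta\in[\max\{\rho,\frac12\},1)$, put $\mathsf a^2=\sum\beta^ta_t^2$, $\mathsf b^2=\sum\beta^tb_t^2$, and $\mathsf e=e/\sqrt{1-\beta}$. By (6), $\mathsf b\le C(\mathsf a+\mathsf e)$, with $C$ independent of $\beta$. Multiply (7) by $\beta^t$ and sum. Since $W_0=0$ and $|W_t|\le a_tb_t$,
$$c\,\mathsf a^2\le C(1-\beta)\mathsf a(\mathsf a+\mathsf e)+C\mathsf e(\mathsf a+\mathsf e).$$
Fixing $\beta$ close enough to one gives $\mathsf a,\mathsf b\le Ce$. This bounds $\delta u_0$, and also $H^\top\delta\lambda_0=\delta p_0-\mathbb E\delta\xi_1$. ∎

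The case $\theta'=\theta$ shows that $\pi$ does not depend on the subsequence chosen in Lemma 1.

### A.4 Regret Decomposition

Run a learner and $\pi$ with the same noise. Define $\delta z_t=z_t-z_t^*$ and
$$\mathcal Q=\mathbb E\Big[\sum_{t<T}|\delta z_t|^2+|\delta x_T|^2\Big],\qquad g_t=(\lambda_t^*)^\top H(y_t^*-y_t).$$

**Lemma 4.** *Every learner with finite expected cost satisfies*
$$c\mathcal Q+2\,\mathbb E\sum_{t<T}g_t-C\ \le\ \mathrm{Reg}_T\ \le\ C\mathcal Q+2\,\mathbb E\sum_{t<T}g_t+C.\tag{8}$$
*If it is safe with probability at least $1-1/T$, then*
$$\mathcal Q+\mathbb E\sum_{t<T}|g_t|\le C\big(\max\{\mathrm{Reg}_T,0\}+L^2\big).\tag{9}$$

*Proof.* The difference $\delta x_{t+1}=y_t-y_t^*$ is determined before $w_t$. By (3),
$$q(z_t)-q(z_t^*)=q(\delta z_t)+2g_t+2\langle\xi_t^*,\delta x_t\rangle-2\langle\bar\xi(y_t^*),\delta x_{t+1}\rangle.$$
The last two terms telescope in expectation. With the terminal cost they leave
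$$\mathbb E\big[|\delta x_T|_Q^2+2\langle Qx_T^*-\xi_T^*,\delta x_T\rangle\big].$$
This lies between $c\,\mathbb E|\delta x_T|^2-C$ and $C\,\mathbb E|\delta x_T|^2+C$. So (8) holds for the excess cost over $\pi$.

On safe trajectories $g_t\ge0$ by (4). Hence the cost of $\pi$ is within $C$ of $\mathrm{OPT}_T$, and (8) follows.

Let $U$ be the event of a violation. Then $g_t\ge|g_t|-C|\lambda_t^*||\delta z_t|\mathbf 1_U$. Gaussian tails give $\mathbb E[|\lambda_t^*|^2\mathbf 1_U]\le CL^2/T$. Young's inequality and (8) now give (9). ∎

## B Proof of Theorem 3

Let $v(x)=\pi(x)-Kx$ and $\eta(x)=h(x)-|x|_P^2$. By (1) and (2),
$$\eta+\Delta=|v|_S^2+\mathcal P\eta,\qquad\text{so}\qquad\Delta=\mu(|v|_S^2).\tag{10}$$
Also $\Delta\le J\le C$.

**The multiplier.** Put $\tilde\xi=\xi-Px=\frac12\nabla\eta$ and $\tilde p=p-Py$. Substituting (1) into (3) gives
$$Sv=-B^\top\tilde p,\qquad\tilde\xi=F^\top\tilde p,\qquad\tilde p=\mathcal P\tilde\xi+H^\top\lambda.\tag{11}$$
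Iterating,
$$Sv=-\sum_{j\ge0}(HF^jB)^\top\mathcal P^j\lambda.\tag{12}$$

Conversely, $F=F_0+B(K-K_0)$ and $HF_0=0$ turn (11) into $\tilde\xi=F_0^\top\mathcal P\tilde\xi-(K-K_0)^\top Sv$. Iterate this and use $H^\top\lambda=(F^\top)^{-1}\tilde\xi-\mathcal P\tilde\xi$. We obtain matrices $E_j$ with
$$\lambda=\sum_{j\ge0}E_j\mathcal P^jv,\qquad\|E_j\|\le C\rho^j.\tag{13}$$
Since $\mathcal P$ is a contraction on $L^2(\mu)$,
$$\|\lambda\|_\mu^2\asymp\|v\|_\mu^2\asymp\Delta.\tag{14}$$

**The Gaussian formula.** On a two-sided stationary trajectory, $y_t^0=\sum_{j\ge1}F^jw_{t-j}$ has law $N(0,\Sigma)$, and
$$y_t-y_t^0=\sum_{j\ge0}F^jBv_{t-j},\qquad\text{so}\qquad\|y_t-y_t^0\|_2\le C\sqrt\Delta.\tag{15}$$
Since $Hy_t\in D$, this gives $\mathbb E\operatorname{dist}(Hy^0,D)^2\le C\Delta$. In the other direction, (12), stationarity, and (4) give
$$\Delta=\mathbb E[\lambda_t^\top H(y_t^0-y_t)]\le\mathbb E[|\lambda_t|\operatorname{dist}(Hy_t^0,D)].$$
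Cauchy–Schwarz and (14) yield $\Delta\le C\,\mathbb E\operatorname{dist}(Hy^0,D)^2$.

**Nonlinearity.** Let $\mathsf N(f)$ be the $L^2(\mu)$ distance from $f$ to the linear functions. Clearly $\mathsf N(\pi)=\mathsf N(v)\le C\sqrt\Delta$.

If $\Lambda x$ is the projection of $f$ onto the linear functions, then $\|\Lambda\|\le\|f\|_\mu$ and $\mathcal P(\Lambda x)=\Lambda(Fx+Bv)$. Therefore
$$\mathsf N(\mathcal Pf)\le\mathsf N(f)+C\|f\|_\mu\mathsf N(v).$$
It follows that $\mathsf N(\mathcal P^jv)\le C(1+j)\mathsf N(v)$, and (13) gives $\mathsf N(\lambda)\le C\mathsf N(v)$.

By Lemma 1 with $y_\circ=0$, the multiplier vanishes on a ball of radius $c$ within distance $C$ of the origin. The density is at least $c$ there. So the matrix of the linear projection of $\lambda$ has norm at most $C\mathsf N(\lambda)$, and $\|\lambda\|_\mu\le C\mathsf N(\lambda)$. With (14), this proves $\mathsf N(\pi)^2\asymp\Delta$.

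**Excitation.** For a unit vector $a=(a_x,a_u)$,
$$\|a^\top z\|_\mu\ge\max\{\mathsf N(a_u^\top\pi),\ |a_x|-C|a_u|\}.\tag{16}$$
Use the second bound when $|a_u|$ is below a small constant, and the first otherwise. This gives the lower bound in
$$\kappa\asymp\min_{|\omega|=1}\mathsf N(\omega^\top\pi)^2.\tag{17}$$
The upper bound holds because every vector $(a_x,\omega)$ has norm at least one.

Thus $\kappa\le C\Delta$, with $\kappa\asymp\Delta$ when $m=1$. The bounds on $\Phi_T$ follow from $\sqrt{T\Delta}+1/\Delta\ge T^{1/3}$. The formula for $\mathrm{Reg}_T^*$ follows from Theorem 2, whose proof does not use that formula. ∎

## C Proof of Theorem 1

Let $M_t$ count the times $s<t$ with $\sigma_s\ne0$, and put $e_t=u_t-\pi_\theta(x_t)$.

### C.1 The Good Event

Let $\mathcal E$ be the event that the following hold for all $t\le T$.

(i) $|w_s|,|\phi_s|\le L^{3/4}$ for $s<t$.

(ii) $\|(\hat\theta_t-\theta)V_t^{1/2}\|\le C(\log\det V_t+L^{3/2})^{1/2}$.

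(iii) For each $a$ in a fixed $T^{-1}$-net of the unit sphere, of size polynomial in $T$,
$$\sum_{s<t}(a^\top z_s)^2\ge\tfrac12|a_u|^2L^{-10}M_t-L^2,\qquad\sum_{s<t}(a_x^\top x_s)^2\ge\tfrac12|a_x|^2(t-1)-L^2.$$

For (ii) we use [APS11, Theorem 2]. It states that, with probability $1-\delta$ and for all $t$, the ridge estimate of a row $\theta_i$ has $V_t$-norm error at most $(\log\det V_t+2\log(1/\delta))^{1/2}+|\theta_i|$. Take $\delta=e^{-L^{3/2}}$.

For (iii), suppose that $Y_s$ is conditionally Gaussian with conditional variance $r_s\le1$. Then
$$\mathbb E[e^{-Y_s^2}\mid\text{past}]\le(1+2r_s)^{-1/2}\le e^{-r_s/2}.$$
So $\exp\sum_s(r_s/2-Y_s^2)$ is a supermartingale, and it ever exceeds $e^{L^2}$ with probability at most $e^{-L^2}$. Apply this using the randomness of $\phi_s$, and then that of $w_{s-1}$.

A union bound gives $\mathbb P(\mathcal E^c)\le e^{-cL^{3/2}}$.

Whenever Step 3 is executed, $\alpha_t\le2L^{-3}$. The abort rule and the stability of $K^{\rm init}$ then give, on every outcome,
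$$|z_t|+|z_t^*|\le C\big(L+\max_s|w_s|+\max_s|\phi_s|\big).$$
By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to $\mathbb E\sum|e_t|^2$ and to $\mathbb E\sum|g_t|$.

### C.2 The Algorithm Does Not Abort on $\mathcal E$

Suppose that $|z_s|\le CL$ for all $s<t$. For a net point with $|a_u|\ge L^{-2}$, the first bound in (iii) is at least $\frac12L^{-14}M_t-L^2$. For the other net points, $(a^\top z_s)^2\ge\frac12(a_x^\top x_s)^2-CL^{-2}$, so the second bound gives $\sum_{s<t}(a^\top z_s)^2\ge t/5-L^2$. Pass from the net to the sphere, and use $\ell_t\ge1$ and (ii). This gives
$$M_t\le L^{17}\ell_t,\qquad\|(\hat\theta_t-\theta)V_t^{1/2}\|\le L.\tag{18}$$

For $t\le T_0$ we have $|x_t|\le CL^{3/4}$. Suppose inductively that $t\ge T_0$, that no abort has occurred, and that $|x_s|\le L$ for $s\le t$. Then (18) gives $\ell_t\ge T^{1/5}$ and $\|\hat\theta_t-\theta\|\le L\ell_t^{-1/2}$. So there is no abort at time $t$. By Lemma 3,
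$$|e_t|\le CL^2\ell_t^{-1/2}+CL\alpha_t+L\sigma_t\le CL^4(\ell_t^{-1/2}+\sigma_t)\le1.\tag{19}$$
Lemma 2(a), applied from time $T_0$, gives $|x_{t+1}|\le CL^{3/4}\le L$. This closes the induction.

### C.3 Safety

Work on $\mathcal E$. During the warm-up, the probing noise changes $Hy_t$ by at most $1/2$. Since $\frac12D$ plus the ball of radius $1/2$ lies in $D$, the warm-up is safe on the event of Assumption 3.

For $t\ge T_0$, let $\hat s_t=H\hat\theta_t\hat z_t$, which lies in $D$. By the definition of $K_0$,
$$H\hat\theta_tz_t=(1-\alpha_t)\hat s_t+\sigma_tH\hat B_t\phi_t.$$
Also $|z_t-\hat z_t|_{V_t^{-1}}\le CLT^{-1/10}\alpha_t$. The definition of $\alpha_t$ therefore implies
$$\alpha_t\asymp L^2\big(|z_t|_{V_t^{-1}}+\sigma_t\big).\tag{20}$$
By (18) and (20),
$$|Hy_t-(1-\alpha_t)\hat s_t|\le CL\big(|z_t|_{V_t^{-1}}+\sigma_t\big)\le\alpha_t.\tag{21}$$
Since $D$ is convex and contains the unit ball, $Hy_t\in D$. The total failure probability is at most $T^{-2}+\mathbb P(\mathcal E^c)\le2T^{-2}$.

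### C.4 Regret from Estimation and Probing

On $\mathcal E$ we claim that
$$\ell_t\ge L^{-18}\sqrt t,\qquad M_t\le T_0+1+L^{17}\sum_{s<t}\ell_s^{-1}.\tag{22}$$

For the first claim, either some $s\in[t/2,t)$ has $\sigma_s=0$, in which case $\ell_t\ge\sqrt{t/2}$, or $M_t\ge\lfloor t/2\rfloor$ and (18) applies.

For the second, let $\tau\in[T_0,t)$ be the last probing time, if there is one. Then $M_t\le1+L^{17}\ell_\tau$. The probing rule and the monotonicity of $\ell_s$ give $\ell_\tau<\tau/\ell_\tau\le\sum_{s<\tau}\ell_s^{-1}$.

Let $\mathcal I_t=\mathbb E[\mathbf 1_{\mathcal E}\sum_{s<t}\ell_s^{-1}]$. By (22), $\mathcal I_t=\tilde O(\sqrt t)$. Lemma 2(b), (19), and (22) give
$$\mathbb E\Big[\sum_{s<t}|\delta z_s|^2+|\delta x_t|^2\Big]\le C\,\mathbb E\sum_{s<t}|e_s|^2=\tilde O(T_0+\mathcal I_t).\tag{23}$$

Free exploration improves the bound on $\mathcal I_T$. We have $\ell_t\ge t\kappa/2-Z_t$, where
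$$Z_t=\Big\|\sum_{s<t}z_s^*(z_s^*)^\top-t\Gamma\Big\|+\sum_{s<t}|\delta z_s|^2.$$
For $t\ge T_0^2$, Lemma 2(d) and (23) give $\mathbb EZ_t=\tilde O(\sqrt t)$. On $\mathcal E$,
$$\frac{t\kappa}{2\ell_t}\le1+\frac{L^{18}Z_t}{\sqrt t}.$$
So $\mathbb E[\mathbf 1_{\mathcal E}/\ell_t]=\tilde O(1/(t\kappa))$ for such $t$. Earlier times contribute $\tilde O(T_0)$. Hence
$$\mathcal I_T=\tilde O\big(T_0+\min\{\sqrt T,1/\kappa\}\big).\tag{24}$$

### C.5 Regret from Enforcing Safety

On $\mathcal E$ we have $|\lambda_t^*|\le CL$, and the warm-up contributes $\tilde O(T_0)$ to $\sum g_t$.

For $t\ge T_0$, let $\hat\lambda_t=\lambda_{\hat\theta_t}(x_t)$. By (4) for $\hat\theta_t$, we have $\hat\lambda_t^\top(\hat s_t-Hy_t^*)\ge0$. Therefore
$$\begin{aligned}g_t&\le(\lambda_t^*-\hat\lambda_t)^\top(Hy_t^*-\hat s_t)+|\lambda_t^*|\,|\hat s_t-Hy_t|\\&\le C|\delta x_t|^2+CL^4\ell_t^{-1}+CL^4\sigma_t+CL^3|\lambda_t^*|\,|z_t|_{V_t^{-1}}.\end{aligned}$$
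The second line uses Lemmas 1 and 3, (20), and (21).

For $t\ge T_0$ we have $|z_t|_{V_t^{-1}}\le1$. The identity $\det V_{t+1}=(1+|z_t|^2_{V_t^{-1}})\det V_t$ then gives
$$\sum_{T_0\le t<T}|z_t|_{V_t^{-1}}^2\le2\log\det V_T\le CL.$$
By (14) and Lemma 2(d), $\mathbb E\sum_{t<T}|\lambda_t^*|^2\le C(T\Delta+1)$. Cauchy–Schwarz, (8), and (22)–(24) now give
$$\mathrm{Reg}_T\le\tilde O\big(T_0+\sqrt{T\Delta}+\min\{\sqrt T,1/\kappa\}\big).$$
Since $\Phi_T\ge cT^{1/3}$, the term $T_0$ is absorbed. ∎

## D Proof of Theorem 2

### D.1 Two Properties of the Optimal Controller

The first lemma says that $\pi$ differs from the linear regulator at the very times when the constraint binds.

**Lemma 5.** *If $\Delta\ge1/T$, then $\mu(|\lambda||v|)\ge c\Delta/L^2$.*

*Proof.* Let $f=|\lambda||v|$ and $\Psi(x)=x+L^{-2}(HF)^+\lambda(x)$. Since $\lambda$ is Lipschitz,
$$|\Psi x-\Psi x'|\ge\tfrac12|x-x'|,\qquad|\lambda(\Psi x)|\ge\tfrac12|\lambda(x)|.$$
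Apply (4) at $x$ with $s=Hy(\Psi x)$. As $y=Fx+Bv$ and $HF$ is onto,
$$0\ge L^{-2}|\lambda(x)|^2+\lambda(x)^\top HB\,(v(\Psi x)-v(x)).$$
Thus $L^{-2}|\lambda(x)|^2\le C(f(x)+f(\Psi x))$.

For $|x|\le L$ we have $|\Psi x-x|\le C/L$, so $\varrho(x)\le C\varrho(\Psi x)$ by Lemma 2(c). Integrate over this ball and change variables, using that $\Psi^{-1}$ is 2-Lipschitz. This gives
$$L^{-2}\mu\big(|\lambda|^2\mathbf 1\{|x|\le L\}\big)\le C\mu(f).$$
The omitted tail is $o(1/T)$, so (14) completes the proof. ∎

The second lemma says that a nearly invisible change of the dynamics still moves the optimal controller.

**Lemma 6.** *Let $\theta\in\Theta$ and $\kappa\le T^{-1/4}$, and let $a$ be a unit eigenvector of $\Gamma$ for $\kappa$. There is a unit vector $\zeta$ such that, for $T^{-1}\le\epsilon\le T^{-1/4}$ and $\theta'=\theta+\epsilon\zeta a^\top$,*
$$\|\pi_\theta-\pi_{\theta'}\|_\mu\ge c\epsilon/L.$$

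*Proof.* By (16), $|a_u|\ge c$. Since $\bar\xi$ is strongly monotone, there is $y_\circ$ with $|y_\circ|\le1$, $|Hy_\circ|\le\frac14$, and $|\bar\xi(y_\circ)|\ge c$. Let $\zeta$ be the direction of $\bar\xi(y_\circ)$. By Lemmas 1 and 2(c), there is a ball $\mathcal X\subseteq\{|x|\le C\}$ with $\mu(\mathcal X)\ge c$ on which
$$|Hy(x)|\le\tfrac12,\qquad\zeta^\top\bar\xi(y(x))\ge c.$$

Use primes for $\theta'$. Set $r=|\pi-\pi'|+\epsilon|a^\top z|$, so that $|y-y'|\le Cr$. By Lemma 3, $|Hy'|<1$ on $\mathcal X$, so both multipliers vanish there. Subtracting the two versions of (3) gives, on $\mathcal X$,
$$\epsilon a_u\,\zeta^\top\bar\xi(y)=R(\pi-\pi')+(B')^\top(\bar\xi(y)-\bar\xi'(y')).$$
Consequently
$$c\epsilon\le\|r\|_\mu+\sup_{|y|\le C}|\bar\xi(y)-\bar\xi'(y)|.\tag{25}$$

To bound the supremum, let $\chi=h'-h$. Then $2(\bar\xi'-\bar\xi)(y)=\mathbb E[w\chi(y+w)]$. Subtracting the two Bellman equations shows that $\chi-\mathcal P\chi=f+\text{const}$, where
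$$f=q(x,\pi')-q(x,\pi)+G'(y')-G'(y),\qquad|f|\le C(1+|x|)r.$$
By Hölder's inequality, $\|f\|_{L^{3/2}(\mu)}\le C\|r\|_\mu$. For every $N$,
$$\chi=\sum_{j<N}\mathcal P^jf+\mathcal P^N\chi+\text{const}.$$

Let $\varphi$ be the standard Gaussian density. For $|y|\le C$, Lemma 2(c) bounds $|x-y|\varphi(x-y)/\varrho(x)$ by $Ce^{C|x|}$, which has bounded $L^3(\mu)$ norm. Since $\mathcal P$ is a contraction on $L^{3/2}(\mu)$,
$$|\mathbb E[w\,\mathcal P^jf(y+w)]|\le C\|r\|_\mu.$$
By Lemma 2(d), $|\mathbb E[w\,\mathcal P^N\chi(y+w)]|\le C\rho^N$. Taking $N=\lceil CL\rceil$ in (25) gives
$$c\epsilon\le CL\big(\|\pi-\pi'\|_\mu+\epsilon\sqrt\kappa\big)+T^{-2}.$$
The terms $CL\epsilon\sqrt\kappa$ and $T^{-2}$ are $o(\epsilon)$, which proves the lemma. ∎

### D.2 The Lower Bound

Fix a learner as in the definition of $\mathrm{Reg}_T^*$, and put
$$\mathcal R=L^2+\max\Big\{0,\sup_{\theta'\in\mathcal B(\theta)}\mathrm{Reg}_T(\theta')\Big\}.$$
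We may assume $\mathcal R\le\sqrt T$, since $\Phi_T\le C\sqrt T$.

Let $\theta'=\theta+\epsilon\zeta a^\top$ with $|\zeta|=1$ and $|a|\le C$. By the chain rule, (9), and Lemma 2(d), the laws of the observed trajectory satisfy
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac{\epsilon^2}2\,\mathbb E_\theta\sum_{t<T}(a^\top z_t)^2\le C\epsilon^2\big(Ta^\top\Gamma a+\sqrt T\big).\tag{26}$$
Below, $c_1$ is a sufficiently small constant.

**The margin: if $\Delta\ge T^{-1/3}$, then $\mathcal R\ge c\sqrt{T\Delta}/L^2$.**

Set $\epsilon=c_1/\sqrt{T\Delta}$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^n$. Consider the $2nm$ alternatives
$$\theta'z=\theta z\pm\epsilon\,\mathbf e_i\,(u-Kx)_j.$$
They lie in $\mathcal B(\theta)$, and each has $a^\top\Gamma a=\|v_j\|_\mu^2\le C\Delta$. By (26), each divergence is at most $Cc_1^2$.

Let $\mathcal A$ be the event that the trajectory is safe for all these alternatives. Pinsker's inequality and a union bound give $\mathbb P_\theta(\mathcal A)\ge\frac12$. On $\mathcal A$, (4) gives $g_t\ge(\lambda_t^*)^\top H(\theta'-\theta)z_t$ for every alternative. Maximizing over them,
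$$g_t\ge c\epsilon|\lambda_t^*||u_t-Kx_t|\ge c\epsilon|\lambda_t^*||v_t^*|-C\epsilon|\lambda_t^*||\delta z_t|.$$

By Lemmas 2(d) and 5,
$$\mathbb E_\theta\Big[\mathbf 1_{\mathcal A}\sum_{t<T}|\lambda_t^*||v_t^*|\Big]\ge cT\Delta/L^2-C\sqrt T\ge cT\Delta/L^2.$$
By Cauchy–Schwarz, (9), and (14), we have $\mathbb E_\theta\sum|\lambda_t^*||\delta z_t|\le C\sqrt{T\Delta\mathcal R}$. Thus (9) gives
$$C\mathcal R\ge c\sqrt{T\Delta}/L^2-C\sqrt{\mathcal R}.$$
Since $\mathcal R\ge1$, the claim follows.

**Identification: if $\kappa\le T^{-1/4}$, then $\mathcal R\ge cN/L^2$, where $N=\min\{\sqrt T,1/\kappa\}$.**

Take $\theta'$ from Lemma 6 with $\epsilon=c_1\sqrt{N/T}$. By (26), the two laws are within $1/10$ in total variation. The statistics
$$X=\sum_{t<T}|u_t-\pi_\theta(x_t)|^2,\qquad X'=\sum_{t<T}|u_t-\pi_{\theta'}(x_t)|^2$$
are functions of the observed trajectory. By (9) and the Lipschitz bounds, $\mathbb E_\theta X$ and $\mathbb E_{\theta'}X'$ are at most $C\mathcal R$.

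Put $f=|\pi_\theta-\pi_{\theta'}|^2$. Markov's inequality and the total variation bound show that, with $\mathbb P_\theta$-probability at least $1/2$,
$$\sum_{t<T}f(x_t^*)\le C\Big(X+X'+\sum_{t<T}|\delta x_t|^2\Big)\le C\mathcal R.$$

On the other hand, $f\le C\epsilon^2(1+|x|^2)$ by Lemma 3. Lemmas 2(d) and 6 show that, with probability at least $9/10$,
$$\sum_{t<T}f(x_t^*)\ge cT\epsilon^2/L^2-C\epsilon^2\sqrt T\ge cN/L^2.$$
The two events intersect, which proves the claim.

**Combining the bounds.** If $\Delta<T^{-1/3}$, then $\kappa\le CT^{-1/3}$. The second claim applies, and $\Phi_T\le CN$. If $\Delta\ge T^{-1/3}$ and $\kappa>T^{-1/4}$, the first claim applies, and $\Phi_T\le2\sqrt{T\Delta}$. In the remaining case both apply.

So $\mathcal R\ge c\Phi_T/L^2$ in every case. The additive $L^2$ in $\mathcal R$ is negligible because $\Phi_T\ge cT^{1/3}$.

### D.3 The Upper Bound

Let $\theta'\in\mathcal B(\theta)$. By Lemmas 2(b) and 3, the two optimal trajectories with common noise satisfy $\|z_t-z_t'\|_2\le CT^{-1/4}$ for all $t$. Let $t\to\infty$, and use (14) and the smooth dependence of $K$ on $\theta$. This gives
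$$\sqrt\kappa\le\sqrt{\kappa'}+CT^{-1/4},\qquad\sqrt{\Delta'}\le C\sqrt\Delta+CT^{-1/4}.$$
Since $\min\{\sqrt T,1/\kappa\}\asymp(\kappa+T^{-1/2})^{-1}$ and $\Phi_T\ge cT^{1/3}$, we get $\Phi_T(\theta',D)\le C\Phi_T(\theta,D)$.

The gain $K^{\rm init}=K_0(\theta)$ satisfies Assumption 3 throughout $\mathcal B(\theta)$. Indeed, it is uniformly stabilizing there, and $\|H(A'+B'K^{\rm init})\|\le CT^{-1/4}$. Theorem 1, applied with $\Theta^+$ in place of $\Theta$, completes the proof. ∎

## E Proof of Theorem 4

If $\mathcal K\omega=0$ for some $\omega\ne0$, then $HF^jB\omega=0$ for all $j$ by the Cayley–Hamilton theorem. By (12), $\omega^\top Sv=0$. Hence $\kappa=0$, and part 1 follows from Theorem 2.

Now suppose that $\mathcal K$ has rank $m$. In this appendix constants may depend on $\theta$. The symbol $o(1)$ refers to $d\to\infty$, uniformly in the unit vector $\omega$ below. By Theorem 3,
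$$\Delta=e^{-(1+o(1))d^2/(2\varsigma^2)},$$
so factors $e^{O(d)}$ are $\Delta^{o(1)}$.

Fix a unit vector $\omega$ and put $b=F^{-1}B\omega$. By (11),
$$\partial_b\eta=-2\,\omega^\top Sv.\tag{27}$$
We show that this derivative is much larger than its linear part.

Since $F$ is invertible, the matrices $F,\dots,F^n$ span the same space as $I,\dots,F^{n-1}$. So, after a possible change of sign of $\omega$, there is $j\in\{1,\dots,n\}$ with
$$HF^{j+1}b=HF^jB\omega\ge c.$$
Define
$$\tau=\varsigma^{-2}\sum_{i>j}|HF^i|^2,\qquad\Sigma_x=I+\Sigma,\qquad\mathcal J(x)=\frac{\varsigma^2}{d^2}\,x^\top\Sigma_x^{-1}x.$$
No $HF^i$ vanishes, so $c\le\tau\le1-c$.

**Step 1: the stationary density.** By (15), a sample from $\mu$ is within $C\sqrt\Delta$ in $L^2$ of a sample from $N(0,\Sigma_x)$. If $\mathcal J(x)\le\tau$, the ball of radius 2 about $x$ therefore has $\mu$-mass at least
$$\Delta^{\mathcal J(x)+o(1)}-C\Delta=\Delta^{\mathcal J(x)+o(1)}.$$
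By Lemma 2(c), the density varies by a factor $e^{O(d)}$ on this ball. Hence
$$\varrho\ge\Delta^{\mathcal J(x)+o(1)}\quad\text{on the unit ball about }x.\tag{28}$$

**Step 2: $\eta$ is small on average.** Let $N=\lceil d^3\rceil$ and $\eta_N=\sum_{t<N}\mathcal P^t|v|_S^2\ge0$. By (10) and Lemma 2(d), there is a number $\eta_0$ with
$$|\eta-\eta_0-\eta_N|\le C\rho^N(1+|x|^3),\qquad\mu(\eta_N)=N\Delta.\tag{29}$$
Integrate by parts and use the score bound in Lemma 2(c):
$$|\mu(x\,\partial_b\eta)|\le C\mu\big((1+|x|^2)|\eta-\eta_0|\big)\le\Delta^{1-o(1)}.\tag{30}$$
For the last step, use (29) on $\{|x|\le d^2\}$. On the complement, use $\eta_N\le CN(1+|x|^2)$ and the Gaussian tail of $\mu$.

**Step 3: $\eta$ is large $j$ steps before a likely contact.** Started from $x$, the optimal controller has
$$Hy_j=HF^{j+1}x+\sum_{i=1}^jHF^iw_{j-i}+\sum_{i=0}^jHF^iBv_{j-i}\le d.$$
The noise term has variance $(1-\tau)\varsigma^2$. With $Z$ standard normal, it follows that
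$$\eta_N(x)\ge c\,\mathbb E\big(HF^{j+1}x+\varsigma\sqrt{1-\tau}\,Z-d\big)_+^2.$$
Let $x_\circ=d\varsigma^{-2}\Sigma_x(HF^{j+1})^\top$, and let $\mathcal U$ be the unit ball about it. Then $HF^{j+1}x_\circ=\tau d$ and $\mathcal J(x_\circ)=\tau$. The Gaussian tail estimate gives
$$\eta_N\ge\Delta^{1-\tau+o(1)}\quad\text{on }\mathcal U.\tag{31}$$

**Step 4: $\eta$ varies along $b$.** We have
$$\mathcal J(x_\circ-sb)=\tau-2(s/d)HF^{j+1}b+O(s^2/d^2).$$
Take $s_0=c_2d$ with $c_2$ small. Then $\mathcal J(x_\circ-sb)\le\tau$ for $0\le s\le s_0$, and $\mathcal J(x_\circ-s_0b)\le\tau-c_3$ for some $c_3>0$. By (28) and (29),
$$\int_{\mathcal U}\eta_N(x-s_0b)\,dx\le\Delta^{1-\tau+c_3-o(1)}.$$
This is negligible beside (31), and so is the error term in (29). Therefore
$$\begin{aligned}\Delta^{1-\tau+o(1)}&\le\int_{\mathcal U}[\eta(x)-\eta(x-s_0b)]\,dx\\&\le\int_0^{s_0}\!\int_{\mathcal U-sb}|\partial_b\eta|\,dx\,ds\ \le\ \Delta^{-\tau/2-o(1)}\|\partial_b\eta\|_\mu.\end{aligned}$$
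The last step uses Cauchy–Schwarz and (28).

**Conclusion.** We have shown that $\|\partial_b\eta\|_\mu\ge\Delta^{1-\tau/2+o(1)}$. By (30), the linear projection of $\partial_b\eta$ has norm at most $\Delta^{1-o(1)}$, which is negligible. So (27) gives
$$\mathsf N(\omega^\top S\pi)\ge\Delta^{1-\tau/2+o(1)}.$$
This holds for every unit $\omega$, with $\tau\ge c$. By (17), $\kappa\ge\Delta^{2-c+o(1)}\ge\Delta^2$ for large $d$.

Finally, $d^2=\frac25\varsigma^2\log T$ gives $\Delta=\tilde\Theta(T^{-1/5})$. Then $\Phi_T\le\sqrt{T\Delta}+\Delta^{-2}=\tilde O(T^{2/5})$, and Theorem 2 completes the proof. ∎
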